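\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Multi-item Auctions with Private Budgets:\\ For Divisible Substitutes, Truthfulness Costs a Constant Number of Budgets per Good}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by advertisers who spread one budget over many keywords, we study auctions of $k$ divisible goods to bidders whose budgets and preferences are both private. We assume that the goods are substitutes, which covers linear values with hard or soft budgets. Our mechanism, Stand-In, is deterministic and truthful in dominant strategies. However large the market is, its revenue falls short of the market clearing revenue by at most $(2k+1)b_{\max}$, where $b_{\max}$ is the largest budget. If a ceiling $h$ on budgets is known, a variant loses at most $kh$. For gross substitutes, which again covers linear values, the outcome is also within $(2k+2)b_{\max}$ dollars of Pareto optimality. Both bounds are of the best possible order among deterministic, truthful, individually rational mechanisms without subsidies.

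\medskip
\textbf{Keywords:} Multi-Item Auctions, Budget Constraints, Gross Substitutes, Sponsored Search
\end{abstract}

\section{Introduction}

Take an advertiser who has one daily budget and a list of keywords. A click is worth more to her on some keywords than on others, and the way she wants to divide her money depends on the prices of all of them. The search engine could ask every advertiser for her values and budget, and then sell at prices that clear all the keyword markets at once. With honest reports, the outcome would be Pareto optimal. For linear values, its revenue $R^{\ast}$ would also be the most that a common list of per-click prices can raise. But an advertiser can push these prices down by shading her report, so there is no reason to expect honesty.

Some loss is unavoidable. Even for one good, private budgets rule out a mechanism that is truthful, individually rational and Pareto optimal without subsidies (Dobzinski et al.\ 2012). Hafalir, Ravi and Sayedi (2009) responded by weakening truthfulness. Their Sort-Cut mechanism sells one good, and in a refined ex-post equilibrium it earns at least $R^{\ast}-b_{\max}$, where $b_{\max}$ is the largest budget. They singled out several goods with a shared budget as the most important and hardest extension. The obstacle they identified is circularity: a bidder splits her budget according to the prices, and the prices depend on the splits.

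In this paper we solve that problem for $k$ divisible goods, and we do so in dominant strategies. Our mechanism, \emph{Stand-In}, is deterministic, truthful and individually rational, and it uses no prior information. It applies whenever the bidders regard the goods as substitutes, in a sense defined in Section 2 that includes linear values, soft budgets and textbook gross substitutes. Its revenue is at least
\[
R^{\ast}-(2k+1)\,b_{\max},
\]
whatever the number of bidders. If the auctioneer knows a ceiling $h$ on the budgets, a variant earns at least $R^{\ast}-kh$, a loss of one budget per good. For gross substitutes, including linear values, Stand-In is also nearly Pareto optimal: a reallocation that harms nobody can free at most $(2k+2)b_{\max}$ in money and goods, with goods valued at market prices. For linear values it runs in polynomial time. To our knowledge, it is the first truthful mechanism for several goods and private budgets whose loss stays bounded as the market grows.

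The idea of Stand-In is to give each bidder a personal price list. To compute it, we remove her from the market and put $k$ stand-ins in her place, one for each good. A stand-in spends a fixed sum on its good, whatever the price. The prices that clear this market are offered to the bidder, and she buys what she likes. She has no influence on her prices, so truthfulness is immediate. The difficulty is feasibility. Every bidder shops at different prices, and a tiny price difference can move her whole budget from one good to another. One might therefore expect the excess demand to grow with the number of bidders.

Our main step shows that it does not. Fix a good $j$, and consider the market that contains \emph{all} the bidders and every stand-in \emph{except} the one for $j$. Ties aside, each bidder buys at least as much of good $j$ in this one market as she does at her personal prices. Since this market clears, good $j$ is not oversold.

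We also show that a loss of order $k\,b_{\max}$ is necessary, already for linear values. For revenue this holds even with randomization, public budgets and arbitrarily thick markets. For efficiency it holds for deterministic mechanisms without subsidies, and it makes the impossibility theorem of Dobzinski et al.\ quantitative.

We review earlier work next. Section 2 presents the model, the feasibility theorem and the mechanism. Section 3 proves its incentive, revenue and efficiency properties, and Section 4 proves the lower bounds. Section 5 treats multiple slots per query and allocation without money.

\subparagraph{Related Literature}

Borgs et al.\ (2005) and Abrams (2006) sell one good to bidders with private budgets by computing a price on a random sample. Balcan et al.\ (2007, 2008) extend sampling to several goods and to preferences more general than ours, and compete with the best item prices. The error bounds of sampling grow at least like the square root of the size of the market. They guarantee a $1-\varepsilon$ fraction of the benchmark when the market has size of order $\varepsilon^{-2}$ or more. For substitutes, we obtain a $1-\varepsilon$ fraction of $R^{\ast}$ as soon as the average revenue per good is $3b_{\max}/\varepsilon$.

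For one good and public budgets, the clinching auction of Dobzinski et al.\ (2012) is truthful and Pareto optimal, and its revenue is nearly optimal when no bidder is dominant. Br\^anzei et al.\ (2017) give a truthful uniform-price auction for public budgets. Bhattacharya et al.\ (2010) elicit budgets in the clinching auction through payment lotteries. Clinching extends to polymatroids when values are one-dimensional (Goel et al.\ 2015). With multi-dimensional values, truthfulness and Pareto optimality conflict even for public budgets (D\"utting et al.\ 2015). Dobzinski and Paes Leme (2014) and Lu and Xiao (2017) obtain constant fractions of liquid welfare, a larger benchmark than ours.

The market clearing outcome for linear values is studied by Chen et al.\ (2007), by Conitzer et al.\ (2022) as the first-price pacing equilibrium, and by Finster et al.\ (2025), who prove that it maximizes revenue among common price lists. Liu et al.\ (2026) show that market clearing elicits the financial constraints of bidders who maximize value. Our bidders also care about what they pay.

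The closest positive result is the Strong Demand Matching mechanism of Cole et al.\ (2013). It allocates goods without money to agents with linear utilities and equal, known weights, and it wastes at most one agent's share of each good. It rests on a matching of agents to goods. Our argument needs no matching, which lets it handle unequal and private budgets and nonlinear preferences. Hsu et al.\ (2016) bound the excess demand at \emph{common} Walrasian prices for generic quasi-linear buyers.

Several of our ingredients are old. Letting each agent trade at prices computed from the others' reports is a standard route to truthfulness. C\'ordoba and Hammond (1998) and Kovalenkov (2002) study approximately Walrasian mechanisms of this general kind, with conclusions that are asymptotic and generic. A fixed bid by the seller is a familiar device in proportional-share auctions (Maheswaran and Ba\c{s}ar 2003). Looking at the good whose price falls most in proportion is the classical method for gross substitutes (Arrow et al.\ 1959, Morishima 1960). What is new is that one stand-in per good makes all the personal purchases exactly feasible at every profile.

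\section{The Model and Stand-In}

The auctioneer has one unit of each of $k$ divisible goods. The set of bidders is $N=\{1,\dots,n\}$, with $n\geq2$. The private type of bidder $i$ consists of a budget $b_i>0$ and a utility $u_i(x,t)$ for receiving $x\in\R^k_+$ and paying $t\leq b_i$. The function $u_i$ is continuous and strictly decreasing in $t$, and $u_i(0,0)=0$. Paying more than $b_i$ gives her a negative utility, which may be finite. The leading case is the \emph{linear bidder}, with $u_i(x,t)=v_i\cdot x-t$ and $v_i\in\R^k_+$. For $k=1$ this is the model of Hafalir et al.\ (2009).

A mechanism maps announced types to bundles $x_i$ with $\sum_i x_i\leq\one$ and to payments $t_i$, where $\one=(1,\dots,1)$. It is \emph{truthful} if announcing one's true type is a dominant strategy. It is \emph{individually rational} if doing so always gives nonnegative utility.

Price vectors are strictly positive, and we write $|p|=\sum_jp_j$. The demand $D_i(p)$ is the set of bundles that maximize $u_i(x,p\cdot x)$ subject to $p\cdot x\leq b_i$. To allow for ties, we state our assumption in terms of a selection from $D_i$.

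\begin{definition}
A \emph{demand rule} with budget $b$ is a measurable function $\xi:\R^k_{++}\to\R^k_+$ with $p\cdot\xi(p)\leq b$. Its \emph{closure} at $p$ is the convex hull of all limits of $\xi(p^\nu)$ along sequences $p^\nu\to p$. Consider the following conditions.
\begin{itemize}
\item[(S1)] If $q_j/p_j\leq1$ and $q_j/p_j\leq q_r/p_r$ for every good $r$, then $\xi_j(q)\geq\xi_j(p)$.
\item[(S2)] If $q\geq p$, then $q\cdot\xi(q)\leq q\cdot\xi(p)$.
\item[(S3)] If $q\geq p$, then $q\cdot\xi(q)\leq p\cdot\xi(p)$.
\end{itemize}
Bidder $i$ is a \emph{substitutes bidder} if $D_i$ is the closure of a rule $\xi_i$ that satisfies (S1) and (S2). She is a \emph{gross substitutes bidder} if the rule satisfies (S1) and (S3).
\end{definition}

In words, (S1) says that the good whose price falls most in proportion does not lose demand. Condition (S2) says that after a price increase, the bidder spends no more than her old bundle would now cost. Condition (S3) says that she spends no more than she did before, and it implies (S2).

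\begin{proposition}\label{examples}
\begin{itemize}
\item[(a)] Let $u(x,t)=\varphi(v\cdot x)-c(t)$, where $v\in\R^k_+$, $\varphi$ is concave and nondecreasing, and $c$ is convex and strictly increasing. Then the bidder is a substitutes bidder. If $\varphi(z)=z$, she is a gross substitutes bidder.
\item[(b)] Regard a bidder as a consumer of $k+1$ commodities, the goods and unspent money, who is endowed with $b$ units of money. If her demand is single-valued, and raising one price never lowers her demand for another commodity, then she is a gross substitutes bidder.
\end{itemize}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

Thus linear bidders are gross substitutes bidders. So are bidders with soft budgets, for whom $c(t)$ is the cost of raising $t$ dollars, and bidders with CES preferences whose elasticity of substitution exceeds one. A concave $\varphi$ allows diminishing returns to clicks. \emph{From now on, all true and announced types are those of substitutes bidders.}

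\begin{definition}
Prices $p^{\ast}$ are \emph{market clearing} if there are $x_i^{\ast}\in D_i(p^{\ast})$ with $\sum_ix_i^{\ast}=\one$. The \emph{market clearing revenue} is $R^{\ast}=|p^{\ast}|$.
\end{definition}

For linear bidders, $p^{\ast}$ exists and is unique provided that every good has positive value to someone (see Finster et al.\ 2025). In general, our statements about $p^{\ast}$ and $R^{\ast}$ hold for every market clearing vector. The mechanism itself does not use $p^{\ast}$. It uses the following markets.

\begin{definition}
For $I\subseteq N$ and $g\in\R^k_{++}$, the market $(I,g)$ consists of the bidders in $I$ and, for each good $j$, a \emph{stand-in} that spends $g_j$ on good $j$. Prices $p$ and bundles $x_i\in D_i(p)$ \emph{clear} this market if
\[
\sum_{i\in I}x_{ij}+\frac{g_j}{p_j}=1\qquad\text{for every good }j.
\]
\end{definition}

\begin{proposition}\label{prices}
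\begin{itemize}
\item[(a)] The market $(I,g)$ has exactly one clearing price vector $p(I,g)$, and $p(I,g)\geq g$.
\item[(b)] If there are $y_i\in D_i(q)$ with $\sum_{i\in I}y_{ij}+g_j/q_j\leq1$ for all $j$, then $p(I,g)\leq q$. In particular, $p(I,g)$ is nondecreasing in $I$ and in $g$.
\item[(c)] For $\mu\geq1$, we have $p(I,\mu g)\leq\mu\,p(I,g)$.
\item[(d)] If $b_i\leq g_j$ for all $j$, then $p^{\ast}\leq p(N\setminus\{i\},g)$.
\end{itemize}
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

We now come to the result on which the mechanism rests. Like Proposition \ref{prices}, it uses only the demand rules, and it holds whether or not they come from utility functions.

\begin{theorem}\label{key}
Suppose that $b_i\leq h\leq g_j$ for all bidders $i$ and goods $j$. Let $p^{-i}=p(N\setminus\{i\},g)$ and $p^{\circ}=p(N,g)$. There are bundles $x_i\in D_i(p^{-i})$, and bundles $x_i^{\circ}\in D_i(p^{\circ})$ that clear $(N,g)$, such that
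\begin{equation}\label{feas}
\sum_{i\in N}x_{ij}\leq1-\frac{g_j-h}{\min_ip_j^{-i}}\qquad\text{for every good }j.
\end{equation}
Moreover, $p^{\circ}\cdot x_i\geq p^{\circ}\cdot x_i^{\circ}$ for every bidder $i$, and $p^{-i}\cdot x_i\geq p^{\circ}\cdot x_i^{\circ}$ for every gross substitutes bidder $i$.
\end{theorem}

\begin{proof}
Here we treat the case in which all the rules $\xi_i$ are continuous and $g_j>h$ for all $j$. The Appendix obtains the general case as a limit. Demand is now single-valued, so $x_i=\xi_i(p^{-i})$ and $x_i^{\circ}=\xi_i(p^{\circ})$. Since $p^{-i}\leq p^{\circ}$ by Proposition \ref{prices}(b), the last two claims are (S2) and (S3).

To prove (\ref{feas}), fix a good $j$. Let $e_j$ be the $j$th unit vector, and let
\[
q=p(N,\,g-he_j).
\]
This vector does not depend on any choice of bidder. Now fix a bidder $i$ and write $p=p^{-i}$. We claim that
\begin{equation}\label{claim}
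q_j/p_j\leq1\quad\text{and}\quad q_j/p_j\leq q_r/p_r\ \text{ for every good }r.
\end{equation}
Let $\lambda=\min_rq_r/p_r$. There are two cases.
\begin{itemize}
\item Suppose that $\lambda<1$, and that a good $r\neq j$ attains the minimum. By (S1), every bidder $l\neq i$ demands at least as much of $r$ at $q$ as at $p$. The stand-in for $r$ has the same budget in both markets, so it demands strictly more. These buyers already exhaust good $r$ at $p$, so $r$ is overdemanded at $q$, a contradiction. Hence $j$ attains the minimum, and (\ref{claim}) holds.

\item Suppose that $\lambda\geq1$, so that $q\geq p$. We use, in turn, clearing at $q$, then (S2) together with $q\cdot\xi_i(q)\leq h$, and then clearing at $p$:
\begin{align*}
|q|&=\sum_{l\neq i}q\cdot\xi_l(q)+q\cdot\xi_i(q)+|g|-h\\
&\leq\sum_{l\neq i}q\cdot\xi_l(p)+|g|\\
&=\sum_rq_r\Big(1-\frac{g_r}{p_r}\Big)+|g|\;=\;|q|-\sum_rg_r\Big(\frac{q_r}{p_r}-1\Big).
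\end{align*}
Every term of the last sum is nonnegative, so every term is zero. Thus $q=p$, and (\ref{claim}) holds again.
\end{itemize}
By (\ref{claim}) and (S1), we have $\xi_{ij}(p^{-i})\leq\xi_{ij}(q)$ and $q_j\leq p_j^{-i}$ for every $i$. Summing over the bidders gives
\[
\sum_ix_{ij}\leq\sum_i\xi_{ij}(q)=1-\frac{g_j-h}{q_j}\leq1-\frac{g_j-h}{\min_ip_j^{-i}}.\qedhere
\]
\end{proof}

The theorem says that stand-ins with budget $h$ are enough to prevent overselling. Smaller ones are not.

\begin{example}
There are two goods and five linear bidders, each with budget $1$. Two bidders have values $(100,0)$, two have values $(0,100)$, and the fifth has values $(101,100)$. Give both stand-ins the budget $\gamma\in(0,1]$. If we remove the fifth bidder or one of the first two, the clearing prices are $(2+\gamma,2+\gamma)$. At these prices, each of the three spends her budget on good 1. Together they demand $3/(2+\gamma)$ units, which is feasible only for $\gamma=1$.
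\end{example}

When no ceiling on budgets is known, the size of a bidder's stand-ins has to come from the other bidders' announcements. The richest bidder then faces smaller stand-ins than everyone else. We make room for her by doubling all the stand-ins and by limiting what she may spend.

\begin{definition}
Fix weights $w_j\geq2$, one for each good. Unless we say otherwise, $w_j=2$, so that $|w|=2k$. Given the announcements, \emph{Stand-In} computes
\[
h_i=\max_{l\neq i}b_l\qquad\text{and}\qquad p^i=p(N\setminus\{i\},\,h_iw)
\]
for each bidder $i$. Let $E_i$ be the set of bundles that maximize $u_i(x,p^i\cdot x)$ subject to $p^i\cdot x\leq\min\{b_i,h_i\}$. Among the feasible allocations in $E_1\times\dots\times E_n$, Stand-In picks one that maximizes $\sum_ip^i\cdot x_i$, breaking ties lexicographically. Bidder $i$ pays $p^i\cdot x_i$.

If all true and announced budgets are at most a known number $h$, then \emph{Stand-In with ceiling $h$} is the same mechanism with $h_i=h$ and $p^i=p(N\setminus\{i\},h\one)$.
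\end{definition}

\begin{proposition}\label{defined}
In both versions, $E_1\times\dots\times E_n$ contains a feasible allocation. Since the sets $E_i$ are compact, the mechanisms are well defined.
\end{proposition}
\begin{proof}
With a ceiling, this is Theorem \ref{key} for $g=h\one$. Without one, index the bidders so that $b_1\geq b_2\geq\dots\geq b_n$, and apply Theorem \ref{key} with $h=b_1$ and $g=b_1w$. For $i\geq2$ we have $p^i=p^{-i}$ and $E_i=D_i(p^{-i})$, and we give bidder $i$ the bundle $x_i$ from the theorem. For bidder 1 we have $h_1=b_2$, so Proposition \ref{prices}(c) gives $p^{-1}\leq(b_1/b_2)p^1$. By (\ref{feas}), the amount of good $j$ left for her is at least
\[
\frac{(w_j-1)b_1}{p_j^{-1}}\geq\frac{b_2}{p_j^1}.
\]
She spends at most $b_2$, so any bundle in $E_1$ fits.
\end{proof}

For linear bidders, Stand-In runs in polynomial time. A stand-in acts like a linear bidder with budget $g_j$ who values only good $j$, at more than $g_j+\sum_ib_i$. Market clearing prices for linear bidders with budgets can be computed in polynomial time (Chen et al.\ 2007), and we need $n$ such computations. Each $E_i$ is then an explicit polytope, so the final choice is made by linear programming.

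\section{Truthfulness, Revenue, and Near Pareto Optimality}

\subsection{Truthfulness}

A bidder can misreport her budget, her preferences, or both. None of these deviations helps her.

\begin{theorem}
Both versions of Stand-In are truthful and individually rational. Every payment lies between zero and the bidder's announced budget.
\end{theorem}
\begin{proof}
Fix the announcements of the other bidders. They determine $p^i$ and $h_i$. Whatever bidder $i$ announces, she receives a bundle $x$ with $p^i\cdot x\leq h_i$ and pays $p^i\cdot x$. If she tells the truth, she gets the best such outcome among those she can afford. The empty bundle is one of them, so her utility is nonnegative. A lie leads either to another affordable outcome, which is no better, or to a payment above her budget, which gives negative utility. The last claim follows from the definition of $E_i$.
\end{proof}

\subsection{Revenue}

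We continue with the bundles $x_i$ and $x_i^{\circ}$ and the prices $p^{\circ}$ that Theorem \ref{key} provides in the proof of Proposition \ref{defined}. Without a ceiling, let $J=N\setminus\{1\}$ and $\Lambda=(|w|+1)b_{\max}$. With a ceiling, let $J=N$ and $\Lambda=kh$. Parts (b) and (d) of Proposition \ref{prices} give
\begin{equation}\label{sandwich}
p^{\ast}\leq p^i\leq p^{\circ}\qquad\text{for all }i\in J.
\end{equation}
Total spending in the market $(N,g)$ is $|p^{\circ}|$. The stand-ins and the bidder outside $J$, if there is one, account for at most $\Lambda$ of it. Hence
\begin{equation}\label{spend}
\sum_{i\in J}p^{\circ}\cdot x_i^{\circ}\geq|p^{\circ}|-\Lambda.
\end{equation}

\begin{theorem}\label{revenue}
For substitutes bidders, the revenue of Stand-In is at least $R^{\ast}-(|w|+1)b_{\max}$. With the standard weights this is $R^{\ast}-(2k+1)b_{\max}$. The revenue of Stand-In with ceiling $h$ is at least $R^{\ast}-kh$.
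\end{theorem}
\begin{proof}
The mechanism earns at least as much as the allocation built in Proposition \ref{defined}. Let $a=\one-\sum_{i\in J}x_i$, and note that $a\geq0$ by (\ref{feas}). Theorem \ref{key} gives $p^{\circ}\cdot x_i\geq p^{\circ}\cdot x_i^{\circ}$, so (\ref{spend}) implies $p^{\circ}\cdot a\leq\Lambda$. Using both sides of (\ref{sandwich}), the revenue is at least
\[
\sum_{i\in J}p^i\cdot x_i\geq\sum_{i\in J}p^{\ast}\cdot x_i=R^{\ast}-p^{\ast}\cdot a\geq R^{\ast}-p^{\circ}\cdot a\geq R^{\ast}-\Lambda.\qedhere
\]
\end{proof}

\subsection{Near Pareto Optimality}

With budgets, utility cannot be freely transferred, so we do not measure efficiency by adding utilities. We ask instead how much could be taken out of the economy without harming anyone, in the spirit of Debreu (1951).

\begin{definition}
An outcome $(y,t')$ \emph{weakly improves} on $(x,t)$ if $y$ is feasible, $\sum_it_i'\geq\sum_it_i$, and every bidder has $t_i'\leq b_i$ and $u_i(y_i,t_i')\geq u_i(x_i,t_i)$. The payments $t_i'$ may be negative. The \emph{Pareto gap} of $(x,t)$ is the supremum, over all such $(y,t')$, of
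\[
\sum_i(t_i'-t_i)+p^{\ast}\cdot\Big(\one-\sum_iy_i\Big).
\]
\end{definition}

For linear bidders, the gap is zero exactly when the outcome is Pareto optimal.\footnote{Extra revenue helps the auctioneer, and a leftover good helps a bidder who values it. Conversely, if some bidder can be made strictly better off, then she can also be charged a little more or, if her budget binds, be given a little less.}

\begin{theorem}\label{pareto}
For gross substitutes bidders, the Pareto gap of Stand-In is at most $(|w|+2)b_{\max}$. With the standard weights this is $(2k+2)b_{\max}$. The Pareto gap of Stand-In with ceiling $h$ is at most $kh$.
\end{theorem}
\begin{proof}
For gross substitutes bidders, Theorem \ref{key} gives $p^i\cdot x_i\geq p^{\circ}\cdot x_i^{\circ}$ for $i\in J$. By (\ref{spend}), the revenue of the mechanism is therefore at least $|p^{\circ}|-\Lambda$.

Let $(y,t')$ weakly improve on the outcome of the mechanism, and let $i\in J$. We claim that $t_i'\leq p^i\cdot y_i$. Otherwise $p^i\cdot y_i<t_i'\leq b_i$. Then bidder $i$ can afford $y_i$ at her own prices, and buying it is strictly better for her than $(y_i,t_i')$. This is impossible, because the mechanism gives her a bundle in $D_i(p^i)$. Now (\ref{sandwich}) yields
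\[
\sum_{i\in J}t_i'+p^{\ast}\cdot\Big(\one-\sum_{i\in N}y_i\Big)\leq\sum_{i\in J}p^{\circ}\cdot y_i+p^{\circ}\cdot\Big(\one-\sum_{i\in N}y_i\Big)\leq|p^{\circ}|.
\]
With a ceiling, $J=N$ and the gap is at most $\Lambda$. Without one, we add $t_1'\leq b_{\max}$.
\end{proof}

This bound concerns the market as a whole. Linear bidders also have an individual guarantee: if every good is in high demand, nobody's prices are much above the market clearing prices.

\begin{proposition}\label{individual}
For linear bidders, $p^i\leq\mu p^{\ast}$ for every $i$, where $\mu=1+\max_jg_j/p_j^{\ast}$. Here $g=b_{\max}w$ without a ceiling, and $g=h\one$ with one.
\end{proposition}
\begin{proof}
If a bidder has $v_{ij}\geq\mu p_j^{\ast}$ for some $j$, then she spends her whole budget at $p^{\ast}$, and $x_i^{\ast}/\mu\in D_i(\mu p^{\ast})$. Every other bidder demands nothing at $\mu p^{\ast}$. With these choices, the demand for good $j$ in the market $(N,g)$ is at most $1/\mu+g_j/(\mu p_j^{\ast})\leq1$. Proposition \ref{prices}(b) gives $p^i\leq p^{\circ}\leq\mu p^{\ast}$.
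\end{proof}

\section{Other Truthful Mechanisms and Stand-In}

In this section we show that the bounds of Theorems \ref{revenue} and \ref{pareto} can be improved only by constant factors. Both constructions have $k$ groups of linear bidders, and group $j$ values only good $j$. A mechanism may treat one group according to the announcements of another, so we draw the groups independently at random and add up the expected losses.

\begin{theorem}
Let $k\geq1$ and $m\geq2$, and let there be $km$ linear bidders whose budgets are known to equal $h$. Consider any mechanism, possibly randomized, that is truthful and individually rational in expectation and never charges more than $h$. There is a profile at which $p_j^{\ast}\geq(m-\frac12)h$ for every $j$ and the expected revenue is at most $R^{\ast}-kh/6$.
\end{theorem}
\begin{proof}
By scaling, let $h=1$. Each group has $m$ bidders. In the \emph{flat} profile of a group, all of them have value $m$, and the market clearing price of their good is $m$. In the \emph{$i$-low} profile, bidder $i$ has value $m-\frac12$ instead, and the price is $m-\frac12$. Fix the types in all other groups. Let $L_0$ and $L_i$ be the market clearing price minus the group's expected payment, in the flat and $i$-low profiles respectively.

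Let $x_i$ and $t_i$ be bidder $i$'s expected share and payment in the $i$-low profile. The others in her group pay at most $m-1$, so $t_i\geq\frac12-L_i$. Individual rationality gives $t_i\leq(m-\frac12)x_i$. In the flat profile she could announce the low value, so her utility there is at least
\[
mx_i-t_i\geq\frac{x_i}{2}\geq\frac{t_i}{2m}\geq\frac{\frac12-L_i}{2m}.
\]
In the flat profile the group's total value is at most $m$, so its utilities add up to at most $L_0$. Therefore
\[
L_0+\frac1{2m}\sum_{i=1}^mL_i\geq\frac14.
\]
Let each group independently be flat with probability $\frac23$, and $i$-low with probability $\frac1{3m}$ for each $i$. The expected loss on each group is at least $\frac23\cdot\frac14=\frac16$. Hence some profile has a total loss of at least $k/6$.
\end{proof}

For efficiency we use the logic of Dobzinski et al.\ (2012): Pareto optimality forces the prices of the clinching auction, and these invite a bidder to overstate her budget. We carry out the argument on finitely many profiles, which makes it robust to small losses.

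\begin{theorem}
There is an absolute constant $\kappa>0$ with the following property. Let $k\geq1$ and $h>0$, and let there be $2k$ linear bidders with private budgets of at most $h$. Every deterministic, truthful and individually rational mechanism with nonnegative payments has a Pareto gap of at least $\kappa kh$ at some profile.
\end{theorem}
\begin{proof}
By scaling, let $h=3$. First take one good and two bidders $A$ and $B$, and write types as (budget, value). Let $P$ consist of the following 13 profiles. In twelve of them, one bidder (either one) has type $(3,v)$ and the other has type $(1,a)$, where $v\in\{1.5,\,2.1\}$ and $a\in\{v-0.01,\,v+0.01,\,100\}$. In the last one, both have type $(1,100)$.

At a profile in $P$, name the bidders $i$ and $l$ so that $v_i\geq v_l$, and define the \emph{waste} of an outcome as
\[
(1-x_A-x_B)+(v_i-v_l)\min\Big\{x_l,\frac{b_i-t_i}{v_i}\Big\}.
\]
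The Pareto gap is at least the waste. Indeed, $p^{\ast}\geq1$ at all these profiles, and the auctioneer can earn the second term by buying from $l$ at price $v_l$ and selling to $i$ at price $v_i$.

We claim that, for some $\delta>0$, every mechanism of the stated kind has waste at least $\delta$ somewhere in $P$. Otherwise there is a sequence of mechanisms whose waste tends to zero on all of $P$. Along a subsequence, their allocations and payments on $P$ converge. In the limit the whole good is sold, and $v_i>v_l$ implies that $x_l=0$ or $t_i=b_i$. Individual rationality and nonnegative payments are preserved. So are the incentive constraints between types with the same budget, and those for deviations whose limiting payment is strictly below the deviator's budget.

Let $B$ have type $(3,v)$, and let $x(a)$ be the limiting share of $A$ when her type is $(1,a)$.
\begin{itemize}
\item Let $a=v-0.01$. Bidder $B$ pays at most $v<3$, so $x(a)=0$ and $A$'s utility is zero. She does not gain by announcing the value $100$, which costs her at most $1$. Hence $x(100)\leq1/(v-0.01)$.
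\item Let $a=v+0.01$. Either $A$ gets the whole good or she pays $1$. In both cases $x(a)\geq1/a$. Her share is nondecreasing in her value, so $x(100)\geq1/(v+0.01)$.
\end{itemize}
Now let $A$ have type $(1,100)$, and let $y(v)$ and $s(v)$ be the share and payment of $B$ when her type is $(3,v)$. Since $y(v)=1-x(100)$, the two bounds give $y(1.5)>0.32$ and $0.52<y(2.1)<0.53$. Truthfulness for the value $2.1$ and individual rationality for the value $1.5$ give
\[
s(2.1)\leq s(1.5)+2.1\big(y(2.1)-y(1.5)\big)\leq2.1\,y(2.1)-0.6\,y(1.5)<1.
\]
So when $B$'s true type is $(1,100)$, she can afford to announce $(3,2.1)$, which gives her a utility above $51$. Payments are nonnegative, so her share exceeds $0.51$ at the profile where both types are $(1,100)$. The same argument applies to $A$. This is infeasible, and the claim follows.

Finally, take $k$ groups of two bidders, and draw each group's profile independently and uniformly from $P$. When the other groups are fixed, the mechanism induces a mechanism of the stated kind for group $j$ and good $j$. So each group has expected waste at least $\delta/13$. The trades above can be made in all groups at once, and goods held by bidders who do not value them can be taken back. Thus the Pareto gap is at least the sum of the wastes, and it is at least $k\delta/13$ at some profile. We may take $\kappa=\delta/39$.
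\end{proof}

\section{Conclusion and Discussion}

We have given a deterministic, truthful auction for $k$ divisible substitutes and bidders with private budgets. Its loss in revenue is of order $k\,b_{\max}$, and for gross substitutes so is its loss in efficiency. Section 4 shows that this order is the best possible. Hafalir et al.\ (2009) proposed three extensions of their model: several items, soft budgets, and several slots per query. Our model contains the first two, and the weights $w_j$ take care of the third.

Suppose that good $j$ consists of all the clicks on keyword $j$. The keyword has a continuum of queries, each with $L_j$ slots, and click rates depend only on the keyword and the slot. An advertiser may occupy at most one slot in each query. We define $R^{\ast}$ and the Pareto gap as before, ignoring this restriction.

\begin{proposition}
With $w_j=\max\{2,L_j\}$, every allocation of Stand-In can be scheduled so that no advertiser appears twice in a query. Hence Theorems \ref{revenue} and \ref{pareto} hold in the multi-slot model with $|w|=\sum_j\max\{2,L_j\}$.
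\end{proposition}
\begin{proof}
Bidder $i$ spends at most $h_i$, and $p_j^i\geq w_jh_i$, so $x_{ij}\leq1/L_j$. Place disjoint half-open arcs of lengths $x_{1j},\dots,x_{nj}$ on a circle of length one, and spread the queries uniformly over the circle. In query $\omega$, give slot $s$ to the bidder whose arc contains $\omega+s/L_j$, if there is one. No arc contains two of these points. Bidder $i$ holds each slot in a fraction $x_{ij}$ of the queries, so she receives that fraction of the clicks.
\end{proof}

Theorem \ref{key} also applies when there is no money. Suppose that agents have known entitlements $b_i\leq h$, which serve as artificial budgets. Suppose also that their utilities are homogeneous of degree one, and that their demands are closures of rules satisfying (S1) and (S2). Giving each agent her bundle from Theorem \ref{key}, with $g=h\one$, is feasible and truthful. By homogeneity, $x_i^{\ast}/\mu\in D_i(\mu p^{\ast})$, so the proof of Proposition \ref{individual} shows that agent $i$ can afford $x_i^{\ast}/\mu$. She therefore gets at least the fraction $\min_jp_j^{\ast}/(p_j^{\ast}+h)$ of her competitive utility. Cole et al.\ (2013) obtain the slightly better fraction $\min_jp_j^{\ast}/\lceil p_j^{\ast}\rceil$ in the special case of linear utilities and unit entitlements.

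Stand-In gives up two features of Sort-Cut. It may leave some supply unsold, and it does not become a second-price auction when budgets are very large. Its guarantees are informative when the average good earns more than a few budgets. Our lower bounds use $k$ unrelated markets, so they leave room for a better result when there are many small keywords that are close substitutes. We do not know whether a truthful mechanism can have a loss that scales with the number of distinct submarkets rather than the number of goods. We also do not know whether a loss independent of the market size is possible when goods are complements.

\section{Appendix}

\subsection{Proof of Proposition \ref{examples}}

(a) If $v=0$, the bidder demands nothing and the claim is trivial. Otherwise, let $\beta(p)$ be the minimum of $p_j/v_j$ over the goods with $v_j>0$. Call the goods that attain it \emph{best}, and let $j(p)$ be the best good with the lowest index. Let $Z(\beta)$ be the compact interval of maximizers of $\varphi(z)-c(\beta z)$ over $0\leq z\leq b/\beta$. Since $c$ is strictly increasing, $D(p)$ consists of the bundles $x$ that contain only best goods and have $v\cdot x\in Z(\beta(p))$.

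We first show that if $\beta'<\beta$, $z'\in Z(\beta')$ and $z\in Z(\beta)$, then $z'\geq z$. Suppose that $z'<z$. Then both quantities are affordable in both problems, and adding the two optimality inequalities gives
\[
c(\beta z)-c(\beta z')\leq c(\beta'z)-c(\beta'z').
\]
But $[\beta z',\beta z]$ is longer than $[\beta'z',\beta'z]$, and its endpoints are no smaller. This contradicts the fact that $c$ is convex and strictly increasing.

Let $z(\beta)=\max Z(\beta)$, and define the rule
\[
\xi(p)=\frac{z(\beta(p))}{v_{j(p)}}\,e_{j(p)}.
\]
For (S1), only the case $j=j(p)$ matters. The hypothesis of (S1) then gives $j(q)=j$ and $\beta(q)\leq\beta(p)$, so $\xi_j(q)\geq\xi_j(p)$. For (S2), if $q\geq p$, then
\[
q\cdot\xi(q)=\beta(q)z(\beta(q))\leq\beta(q)z(\beta(p))\leq q\cdot\xi(p).
\]
If $\varphi(z)=z$, the spending $s=\beta z(\beta)$ maximizes $s/\beta-c(s)$ over $[0,b]$. It is therefore nonincreasing in $\beta$, which gives (S3).

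It remains to identify the closure of $\xi$. It is contained in $D$, because $D$ has convex values and a closed graph. Conversely, $D(p)$ is the convex hull of the bundles $ze_j/v_j$, where $j$ is best and $z$ is an endpoint of $Z(\beta(p))$. Given a best good $j$, multiply $p_j$ by $1-\varepsilon$ or by $1+\varepsilon$, and multiply all other prices by $1+2\varepsilon$. Then $j$ is the only best good. Since $Z$ is monotone and has a closed graph, $z((1-\varepsilon)\beta)\to\max Z(\beta)$ and $z((1+\varepsilon)\beta)\to\min Z(\beta)$ as $\varepsilon\downarrow0$. So each of these bundles belongs to the closure.

(b) Let $X(p,p_0)$ be the demand for the goods when money has price $p_0$, and let $\xi(p)=X(p,1)$. This rule is continuous by the maximum theorem, so it equals its closure. Raising the prices of goods does not lower the demand for unspent money, which is (S3). For (S1), let $\lambda=q_j/p_j$. Demand is homogeneous of degree zero, so $\xi(q)=X(q/\lambda,1/\lambda)$. Compared with $(p,1)$, the vector $(q/\lambda,1/\lambda)$ has the same price for good $j$ and weakly higher prices for all other commodities. Hence $\xi_j(q)\geq\xi_j(p)$.\qed

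\subsection{Proof of Proposition \ref{prices}}

\emph{Step 1: a comparison inequality.} For price vectors $p$ and $q$, let $\lambda=\min_jq_j/p_j$, and let $S$ be the set of goods that attain the minimum. We show that if $\lambda<1$, then every substitutes bidder satisfies
\begin{equation}\label{compare}
\sum_{j\in S}p_jy_j\geq\sum_{j\in S}p_jx_j\qquad\text{for all }x\in D(p),\ y\in D(q).
\end{equation}
By convexity, it is enough to consider $x=\lim\xi(p^\nu)$ and $y=\lim\xi(q^\nu)$, where $p^\nu\to p$ and $q^\nu\to q$. Let $\lambda_\nu=\max_{j\in S}q_j^\nu/p_j^\nu$, so that $\lambda_\nu\to\lambda$. Define $\pi^\nu$ by $\pi_j^\nu=\lambda_\nu p_j^\nu$ for $j\in S$ and $\pi_j^\nu=q_j^\nu$ for $j\notin S$. Then $\pi^\nu\geq q^\nu$.

Applying (S1) to the move from $q^\nu$ to $\pi^\nu$ gives $\xi_j(\pi^\nu)\geq\xi_j(q^\nu)$ for $j\notin S$. By (S2), we have $\pi^\nu\cdot\xi(\pi^\nu)\leq\pi^\nu\cdot\xi(q^\nu)$. Removing the terms outside $S$ and dividing by $\lambda_\nu$, we get
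\[
\sum_{j\in S}p_j^\nu\,\xi_j(\pi^\nu)\leq\sum_{j\in S}p_j^\nu\,\xi_j(q^\nu).
\]
For large $\nu$, the ratio $\pi_j^\nu/p_j^\nu$ equals $\lambda_\nu<1$ on $S$ and is larger outside $S$. So (S1) gives $\xi_j(p^\nu)\leq\xi_j(\pi^\nu)$ for $j\in S$. Combining the two inequalities and taking limits proves (\ref{compare}).

Now let the bidders in $I$ choose demanded bundles $x_i$ at $p$ and $y_i$ at $q$. Write $a=\one-\sum_{i\in I}x_i$ and $a'=\one-\sum_{i\in I}y_i$ for what they leave. Summing (\ref{compare}) over $I$ shows that
\begin{equation}\label{left}
\lambda<1\quad\text{implies}\quad\sum_{j\in S}p_ja_j'\leq\sum_{j\in S}p_ja_j.
\end{equation}

\emph{Step 2: uniqueness and parts (b), (c) and (d).}
\begin{itemize}
\item Let $p$ clear $(I,g)$, and let $q$ be as in (b). If $\lambda<1$, then $a_j'\geq g_j/q_j>g_j/p_j=a_j$ on $S$, which contradicts (\ref{left}). Hence $p\leq q$. Any vector that clears a market $(I',g')$ with $I'\supseteq I$ and $g'\geq g$ can serve as $q$. This proves monotonicity and uniqueness.
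\item For (c), let $p=p(I,\mu g)$ and $q=p(I,g)$. If $\lambda<1/\mu$, then $a_j'=g_j/(\lambda p_j)>\mu g_j/p_j=a_j$ on $S$, which contradicts (\ref{left}). Hence $p\leq\mu q$.
\item For (d), let $I=N\setminus\{i\}$, $p=p^{\ast}$ and $q=p(I,g)$, so that $a=x_i^{\ast}$. If $\lambda<1$, then
\[
\sum_{j\in S}p_ja_j'=\sum_{j\in S}g_j/\lambda>b_i\geq\sum_{j\in S}p_ja_j,
\]
which contradicts (\ref{left}). Hence $p^{\ast}\leq q$.
\end{itemize}

\emph{Step 3: smoothing.} For $\theta>0$, let $\eta$ be uniform on $[-\theta,\theta]^k$, and let $pe^\eta$ be the vector with coordinates $p_je^{\eta_j}$. Given a rule $\xi$ with budget $b$, define
\[
\xi_j^\theta(p)=\mathbb{E}\big[e^{\eta_j}\xi_j(pe^\eta)\big].
\]
As a function of log prices, $p_j\xi_j^\theta(p)$ is the average of a bounded measurable function over a moving cube. So $\xi^\theta$ is continuous. Multiplying both $p$ and $q$ by $e^\eta$ preserves their ratios, so $\xi^\theta$ inherits (S1). The identity
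\[
q\cdot\xi^\theta(p)=\mathbb{E}\big[(qe^\eta)\cdot\xi(pe^\eta)\big]
\]
shows that $\xi^\theta$ has budget $b$ and inherits (S2), and also (S3) if $\xi$ satisfies it.

We also need the following limit property:
\begin{equation}\label{limit}
\text{if }\theta\to0,\ p^\theta\to p\in\R^k_{++}\text{ and }\xi^\theta(p^\theta)\to x,\text{ then }x\in D(p),
\end{equation}
where $D$ is the closure of $\xi$. The rule $\xi$ is locally bounded, so $D(p)$ is compact, and for each $\varepsilon>0$ all values of $\xi$ near $p$ are within $\varepsilon$ of $D(p)$. Since $D(p)$ is convex, the same is true of $\mathbb{E}[\xi(p^\theta e^\eta)]$ for small $\theta$. This average differs from $\xi^\theta(p^\theta)$ by $O(\theta)$, which proves (\ref{limit}).

\emph{Step 4: existence.} Let $B=\sum_{i\in I}b_i$. Every clearing vector lies in the box $\prod_j[g_j,g_j+B]$. If the rules are continuous, the map with coordinates $g_j+\sum_{i\in I}p_j\xi_{ij}(p)$ sends this box continuously into itself. By Brouwer's theorem it has a fixed point, and a fixed point clears the market. For general rules, take clearing prices and bundles for the rules $\xi_i^\theta$, and let $\theta\to0$ along a sequence on which they converge. By (\ref{limit}), the limit clears $(I,g)$.\qed

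\subsection{Proof of Theorem \ref{key} in the General Case}

Replace each rule $\xi_i$ by the rule $\xi_i^\theta$ of Step 3, and replace $g$ by $g+\theta\one$, where $0<\theta\leq1$. The new rules are continuous, have the same budgets, and satisfy the same conditions. Every stand-in budget now exceeds $h$. So the case proved in Section 2 applies.

Let $p^{-i,\theta}$ and $p^{\circ,\theta}$ be the resulting prices. They lie in a fixed compact subset of $\R^k_{++}$, and all demands at these prices are bounded. Let $\theta\to0$ along a sequence on which these $n+1$ price vectors, and the demands of all bidders at each of them, converge. By (\ref{limit}), the limiting prices clear the markets $(N\setminus\{i\},g)$ and $(N,g)$. By uniqueness, they equal $p^{-i}$ and $p^{\circ}$. Define
\[
x_i=\lim\xi_i^\theta(p^{-i,\theta})\qquad\text{and}\qquad x_i^{\circ}=\lim\xi_i^\theta(p^{\circ,\theta}).
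\]
By (\ref{limit}) again, $x_i\in D_i(p^{-i})$ and $x_i^{\circ}\in D_i(p^{\circ})$, and the bundles $x_i^{\circ}$ clear $(N,g)$. All the inequalities in the theorem are weak, so they hold in the limit.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Abrams, Z. (2006). Revenue maximization when bidders have budgets. \emph{SODA}.
\item Arrow, K. J., H. D. Block and L. Hurwicz (1959). On the stability of the competitive equilibrium, II. \emph{Econometrica} 27.
\item Balcan, M.-F., A. Blum, J. Hartline and Y. Mansour (2008). Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences} 74.
\item Balcan, M.-F., N. Devanur, J. Hartline and K. Talwar (2007). Random sampling auctions for limited supply. Technical report.
\item Bhattacharya, S., V. Conitzer, K. Munagala and L. Xia (2010). Incentive compatible budget elicitation in multi-unit auctions. \emph{SODA}.
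\item Borgs, C., J. Chayes, N. Immorlica, M. Mahdian and A. Saberi (2005). Multi-unit auctions with budget-constrained bidders. \emph{EC}.
\item Br\^anzei, S., A. Filos-Ratsikas, P. B. Miltersen and Y. Zeng (2017). Walrasian pricing in multi-unit auctions. \emph{MFCS}; arXiv:1602.08719.
\item Chen, L., Y. Ye and J. Zhang (2007). A note on equilibrium pricing as convex optimization. \emph{WINE}.
\item Cole, R., V. Gkatzelis and G. Goel (2013). Mechanism design for fair division: allocating divisible items without payments. \emph{EC}; arXiv:1212.1522.
\item Conitzer, V., C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka and C. Wilkens (2022). Pacing equilibrium in first price auction markets. \emph{Management Science} 68.
\item C\'ordoba, J. M. and P. J. Hammond (1998). Asymptotically strategy-proof Walrasian exchange. \emph{Mathematical Social Sciences} 36.
\item Debreu, G. (1951). The coefficient of resource utilization. \emph{Econometrica} 19.
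\item Dobzinski, S., R. Lavi and N. Nisan (2012). Multi-unit auctions with budget limits. \emph{Games and Economic Behavior} 74. Preliminary version in \emph{FOCS} 2008.
\item Dobzinski, S. and R. Paes Leme (2014). Efficiency guarantees in auctions with budgets. \emph{ICALP}.
\item D\"utting, P., M. Henzinger and M. Starnberger (2015). Auctions for heterogeneous items and budget limits. \emph{ACM Transactions on Economics and Computation} 4.
\item Finster, S., P. W. Goldberg and E. Lock (2025). Competitive and revenue-optimal pricing with budgets. arXiv:2310.03692.
\item Goel, G., V. Mirrokni and R. Paes Leme (2015). Polyhedral clinching auctions and the AdWords polytope. \emph{Journal of the ACM} 62.
\item Hafalir, I. E., R. Ravi and A. Sayedi (2009). Multi-unit auctions with budget constraints. arXiv preprint.
\item Hsu, J., J. Morgenstern, R. Rogers, A. Roth and R. Vohra (2016). Do prices coordinate markets? \emph{STOC}; arXiv:1511.00925.
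\item Kovalenkov, A. (2002). Simple strategy-proof approximately Walrasian mechanisms. \emph{Journal of Economic Theory} 103.
\item Liu, X., W. Shen and Z. Wang (2026). Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085.
\item Lu, P. and T. Xiao (2017). Liquid welfare maximization in auctions with multiple items. \emph{SAGT}.
\item Maheswaran, R. T. and T. Ba\c{s}ar (2003). Nash equilibrium and decentralized negotiation in auctioning divisible resources. \emph{Group Decision and Negotiation} 12.
\item Morishima, M. (1960). On the three Hicksian laws of comparative statics. \emph{Review of Economic Studies} 27.
\end{list}

\end{document}
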